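\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathcal C}
\newcommand{\T}{\mathcal T}
\newcommand{\Zs}{\mathcal Z_\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Herm}{Herm}

\title{On Error Bounds and the Exact Local Rate of Operator Splitting Methods for Quantum Relative Entropy Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
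The primal-dual hybrid gradient method (PDHG) and the alternating direction method of multipliers (ADMM) converge linearly near a strictly complementary solution of a conic program if both complementary faces satisfy quadratic facial violation (QFV). We determine when this happens for the quantum relative entropy cone, and what happens otherwise. First, we classify the faces of this cone and of its dual, and prove an error bound for every exposing vector. Under strict complementarity the primal face always satisfies QFV. The dual face misses it by exactly one logarithm at an explicit family of rank-deficient points, which has no commutative counterpart. Second, we prove a dichotomy, decided by one rank test, at every strictly complementary solution. Either both methods converge linearly, or for all admissible fixed stepsizes their error is $\exp(-\Theta(\sqrt k))$ from a set of initial points of density one. The second case occurs for $2\times2$ matrices, even with unique solutions and primal and dual Slater points. Rebalancing the stepsizes once lowers the iteration count from $\Theta(\log^2(1/\epsilon))$ to $O(\log^{3/2}(1/\epsilon))$. Finally, we obtain an error bound for every feasible quantum relative entropy system, with no constraint qualification.
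\end{abstract}

\section{Introduction}
Key rates, channel capacities and entanglement measures in quantum information are computed by optimizing the quantum relative entropy
\[
D(X\|Y)=\tr X(\log X-\log Y),\qquad X,Y\succeq0,
\]
which is set to $+\infty$ unless $\ker Y\subset\ker X$. Given an orthogonal projection $\Pi$ on a finite-dimensional complex Hilbert space, the associated cone is
\[
\K_\Pi=\{(t,X,Y)\mid X=\Pi X\Pi\succeq0,\ Y\succeq0,\ D(X\|Y)\le t\}.
\]
We call it a quantum relative entropy (QRE) cone. The usual cone has $\Pi=I$, and in dimension one it is the exponential cone. Other choices of $\Pi$ arise when the model forces $X$ to be singular, as in key rate computations \cite{hu}. A QRE program and its dual are
\begin{align}
&\min\ \ip cx\quad\text{s.t.}\quad Ax=b,\ x\in\K,\tag{P}\label{P}\\
&\max\ -\ip by\quad\text{s.t.}\quad c+A^\top y=s,\ s\in\K^*,\tag{D}\label{D}
\end{align}
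where $\K$ is a product of QRE cones and standard cones.

Interior-point methods for \eqref{P} rest on an optimal barrier \cite{fs} and are available in solvers \cite{qics}. The local behavior of splitting methods depends on finer geometry. For semidefinite programs, ADMM and PDHG converge linearly near a strictly complementary solution \cite{kjy,jiang}. Ding, Lu and Yang \cite{dly} extended this to any cone whose two complementary faces satisfy \emph{quadratic facial violation} (QFV). They verified QFV for symmetric cones and for suitable faces of exponential and power cones. They expect it on strictly complementary or generic faces of further cones of practical interest, and leave this open.

Their verification draws on error bounds for symmetric, exponential and power cones \cite{sturm,lourenco,llp,power}. Such bounds are also known for log-determinant cones \cite{logdet}. To our knowledge none is known for the QRE cone, which involves two noncommuting matrices and cannot be reduced to their eigenvalues. This leads to the following question.
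\begin{center}
\emph{Does strict complementarity give linear convergence on QRE programs?\\ If not, what is the true rate, and which programs are affected?}
\end{center}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Cone}&\textbf{Exposing vector}&\textbf{Squared distance to the face}\\
\midrule
$\K_\Pi$&in a strictly complementary pair&$O(\eps)$\\
$\K_\Pi^*$&in such a pair, not singular&$O(\eps)$\\
$\K_\Pi^*$&in such a pair, singular&$O(\eps\log(1/\eps))$, sharp\\
$\K_\Pi$ or $\K_\Pi^*$&in no such pair&$O(1/\log(1/\eps))$, no H\"older bound\\
\bottomrule
\end{tabular}
\caption{Facial violation on bounded sets. Here $\eps$ is the inner product with the exposing vector. For $\Pi=I$, a point is singular if $t=D(X\|Y)$ and $X,Y$ have the same proper nonzero range.}\label{tab}
\end{table}

\paragraph{Our contribution} We answer both parts of the question.
\begin{itemize}
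\item \textbf{Faces and error bounds.} Theorem~\ref{thm:faces} lists the faces of $\K_\Pi$ and $\K_\Pi^*$, and Theorem~\ref{thm:qfv} proves Table~\ref{tab}. The logarithm in the third row has a geometric source: tilting the range of $X$ away from that of $Y$ by an angle $\theta$ costs $\theta^2\log(1/\theta)$.
\item \textbf{The exact local rate.} Let $\T$ be the orthogonal complement of the dual face. Let $\T_0\subset\T$ consist of the directions that tilt the two ranges together.
\begin{thm*}[Informal]
Near a strictly complementary solution of a QRE program, PDHG and ADMM converge linearly if $A\T_0=A\T$. Otherwise their error is $\exp(-\Theta(\sqrt k))$ from all but a vanishing fraction of initial points.
\end{thm*}
\item \textbf{Beyond strict complementarity.} Theorem~\ref{thm:general} extends the error bounds of \cite{sturm,llp} to arbitrary feasible QRE systems.
\end{itemize}
As in \cite{dly}, we count iterations and treat the projection onto $\K$ as exact.

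\paragraph{Related ideas} The equality cases in the convexity of $D$ are due to Petz \cite{petz} and Jen\v cov\'a and Ruskai \cite{jr}. Lemma~\ref{lem:graph} is a quantitative form of them. It uses a variational formula of Kosaki type \cite{kosaki} and keeps the remainder, in the spirit of Carlen and Vershynina \cite{cv}. Logarithmic losses in the stability of an entropy inequality also appear in \cite{ilw}. From \cite{dly} we take the passage from facial violation to primal and dual growth, including the comparison of nearby solutions. Liu and Louren\c co \cite{ll} turn non-H\"older error bounds into upper bounds on rates. An argument through the KKT error bound alone would give $\exp(-ck^{1/3})$ here. We reach $\sqrt k$ by keeping the complementarity terms in the descent inequality, and we prove a matching lower bound.

\paragraph{Paper organization} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:geom} develops the geometry of the cone. Section~\ref{sec:alg} proves the dichotomy, gives examples of both cases, and treats acceleration. Section~\ref{sec:gen} drops strict complementarity, and Section~\ref{sec:concl} concludes.

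\section{Preliminaries}\label{sec:prelim}
\paragraph{Basic notions and notations} Matrices carry the real trace inner product. We identify a projection $P$ with its range and write $\Herm(P)$ for the Hermitian matrices with $X=PXP$. Thus $\K_\Pi$ is a proper cone in $\mathbb R\times\Herm(\Pi)\times\Herm(I)$. Its dual vectors are written $s=(u,U,V)$, and $\ker U$ is taken inside $\Pi$. We put $X_P=PXP$. Inverses and logarithms are taken on the range. Define
\[
\Lambda(\eps)=\log(e+1/\eps),\qquad\psi_+(\eps)=\eps\Lambda(\eps),\qquad\psi_-(\eps)=\eps/\Lambda(\eps).
\]
The functions $\psi_\pm$ and $1/\Lambda$ are increasing, and we extend them by $0$ at $0$. Constants in $\lesssim$ and $O(\cdot)$ may depend on the problem, the reference points and the bounded set under consideration. When bounding a distance on a bounded set in terms of $\eps$, we may assume that $\eps$ is small.

\paragraph{Strict complementarity and quadratic facial violation} For $\bar x\in\K$ and $\bar s\in\K^*$, let $\C_{\bar s}=\K\cap\bar s^\perp$ and $\C^*_{\bar x}=\K^*\cap\bar x^\perp$. The pair is \emph{strictly complementary} if $\bar x\in\ri\C_{\bar s}$ and $\bar s\in\ri\C^*_{\bar x}$. Following \cite{dly}, QFV holds relative to $\bar s$ if $\dist^2(x,\C_{\bar s})\lesssim\ip{\bar s}x$ on bounded subsets of $\K$. The definition for $\K^*$ is symmetric. In a symmetric cone, QFV holds relative to every exposing vector \cite{sturm,lourenco}.

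\paragraph{Relative entropy} The function $D$ is closed, jointly convex and positively homogeneous. We use the following standard facts \cite{op}, where $Q$ is any projection and $N=I-Q$:
\begin{align}
D(X\|Y)&\ge D(X_Q\|Y_Q)+D(X_N\|Y_N),\label{pinch}\\
D(X\|Y)&\ge\tr X\,\log(\tr X/\tr Y)\ge\tr X-\tr Y,\label{klein}\\
D(X_1+X_2\|Y)&\ge D(X_1\|\hat Y)+D(X_2\|\hat Y)\quad\text{if }Y\preceq\hat Y,\ X_1,X_2\succeq0.\label{super}
\end{align}
The last one follows by applying operator monotonicity of the logarithm to $Y\preceq\hat Y$ and to $X_i\preceq X_1+X_2$. Every $s\in\K_\Pi^*$ has $u\ge0$ and $V\succeq0$. Also, $(0,U,V)\in\K_\Pi^*$ if and only if $U,V\succeq0$.

\section{Faces of the QRE cone and presence of QFV}\label{sec:geom}
For a point $\bar x=(\bar t,\bar X,\bar Y)\in\K_\Pi$, let $P\le Q$ be the ranges of $\bar X$ and $\bar Y$, and let $N=I-Q$.

\begin{mydef}[Types of points]
The point $\bar x$ is \emph{vertical} if $\bar t>D(\bar X\|\bar Y)$. If $\bar t=D(\bar X\|\bar Y)$, it is \emph{split} when $Q\Pi=P$ and \emph{steep} otherwise. A split point is \emph{singular} if $P\ne0$ and $Q\ne I$.
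\end{mydef}

For $P\le Q$ with $P\le\Pi$, the set
\[
\mathcal V(P,Q)=\{(t,X,Y)\in\K_\Pi\mid X=X_P,\ Y=Y_Q\}
\]
is a face of $\K_\Pi$ and is itself a QRE cone. Its relative interior consists of the vertical points with ranges $P,Q$. The main results of this section are the following.

\begin{thm}[Faces]\label{thm:faces}
\leavevmode
\begin{enumerate}
\item[(a)] Every face of $\K_\Pi$ is some $\mathcal V(P,Q)$ or one of the faces $\mathcal G$ in \eqref{G}. Each $\mathcal G$ is linearly isomorphic to a product of semidefinite cones.
\item[(b)] Every face of $\K_\Pi^*$ is linearly isomorphic to a dual QRE cone or to a product of semidefinite cones.
\item[(c)] A point $\bar x\in\K_\Pi$ lies in a strictly complementary pair if and only if it is not steep. A vector $(u,U,V)\in\K_\Pi^*$ lies in such a pair if and only if $u>0$ or $\ker U\subset\ker V$.
\end{enumerate}
\end{thm}

\begin{thm}[Facial violation]\label{thm:qfv}
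The bounds in Table~\ref{tab} hold on bounded subsets of the cone. The third is attained, up to a constant, along a family with $\eps\to0$. In the fourth case there is a bounded family with $\eps\to0$ and distance $\gtrsim1/\Lambda(\eps)$.
\end{thm}

We treat the types of points in turn and assemble the proofs in Section~\ref{sec:assemble}.

\subsection{Faces on which the relative entropy is linear}
Let $\bar t=D(\bar X\|\bar Y)$. Write the spectral decompositions $\bar X=\sum_jx_jP_j$ and $\bar Y=\sum_iy_iQ_i$ over the positive eigenvalues. For each of the finitely many ratios $\lambda=y_i/x_j$, put $E_\lambda=\sum_{y_i=\lambda x_j}Q_iP_j$. Then
\begin{equation}\label{E}
\textstyle\sum_\lambda E_\lambda=P,\qquad\bar Y^\alpha E_\lambda=\lambda^\alpha E_\lambda\bar X^\alpha\quad(\alpha\in\mathbb R).
\end{equation}
Let $\mathfrak A$ be the $*$-algebra of operators on $Q$ that commute with every $E_\lambda$ and $E_\lambda^*$. The function $D$ is smooth near $(\bar X,\bar Y)$ in $\Herm(P)\times\Herm(Q)$. Denote its derivative there by $\ell(X,Y)=-\ip{\bar U}X-\ip{\bar V}Y$, and set
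\begin{equation}\label{G}
\mathcal G=\{(\ell(X,Y),X,Y)\mid X=\bar X^{1/2}a\bar X^{1/2},\ Y=\bar Y^{1/2}a\bar Y^{1/2},\ a\in\mathfrak A,\ a\succeq0\}.
\end{equation}

\begin{lem}\label{lem:graph}
The set $\mathcal G$ is a face of $\K_\Pi$ with $\bar x\in\ri\mathcal G$. On bounded subsets of $\mathcal V(P,Q)$,
\[
\dist^2(x,\mathcal G)\lesssim t-\ell(X,Y).
\]
Every point of $\mathcal G$ satisfies $Y\bar Y^{-1}P=X\bar X^{-1}$.
\end{lem}
\begin{proof}
For $\sigma>0$ and $X,Y\succeq0$, define
\[
q_\sigma(X,Y;W)=2\ip WX-\ip W{YW+\sigma WX},\qquad q_\sigma(X,Y)=\max_Wq_\sigma(X,Y;W).
\]
If $(\xi_j,f_j)$ and $(\upsilon_i,g_i)$ are orthonormal eigensystems of $X$ and $Y$, the maximum equals $\sum_{i}\sum_{\xi_j>0}|g_i^*f_j|^2\xi_j^2/(\upsilon_i+\sigma\xi_j)$. Integrating term by term gives
\[
D(X\|Y)=\int_0^\infty\Big(q_\sigma(X,Y)-\frac{\tr X}{1+\sigma}\Big)d\sigma.
\]
Now let $X=X_P$ and $Y=Y_Q$, and take $W_\sigma=\sum_\lambda E_\lambda/(\lambda+\sigma)$. Replacing $q_\sigma(X,Y)$ by $q_\sigma(X,Y;W_\sigma)$ in the integral gives a linear function $\tilde\ell\le D$. The new integral converges because $W_\sigma=P/\sigma+O(\sigma^{-2})$. Half the gradient of $q_\sigma(X,Y;\cdot)$ at $W_\sigma$ is
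\[
G_\sigma=X-YW_\sigma-\sigma W_\sigma X=\sum_\lambda\frac{\lambda E_\lambda X-YE_\lambda}{\lambda+\sigma}.
\]
Let $L$ be the subspace of $\Herm(P)\times\Herm(Q)$ on which all the numerators vanish. At semidefinite points of $L$ the matrix $W_\sigma$ is a maximizer, so $D=\tilde\ell$. By \eqref{E} this includes $(\bar X,\bar Y)$, and hence $\tilde\ell=\ell$.

For bounded $(X,Y)$ and $\sigma\le1$, a gradient step from $W_\sigma$ increases $q_\sigma(X,Y;\cdot)$ by $\gtrsim\|G_\sigma\|^2$. The functions $1/(\lambda+\sigma)$ are linearly independent on $[0,1]$. Therefore
\begin{equation}\label{gap}
D(X\|Y)-\ell(X,Y)\gtrsim\int_0^1\|G_\sigma\|^2d\sigma\gtrsim\sum_\lambda\|YE_\lambda-\lambda E_\lambda X\|^2\gtrsim\dist^2((X,Y),L).
\end{equation}

To identify $L$, write $Y=\bar Y^{1/2}a\bar Y^{1/2}$ and $X=\bar X^{1/2}a'\bar X^{1/2}$ with $a\in\Herm(Q)$ and $a'\in\Herm(P)$. By \eqref{E}, the equations of $L$ read $aE_\lambda=E_\lambda a'$. Their sum is $aP=a'$, so $a$ commutes with $P$. The equations are thus equivalent to $a\in\mathfrak A$ and $a'=aP$. It follows that $\mathcal G$ is the face of $\mathcal V(P,Q)$ exposed by $t-\ell$. The point $\bar x$ corresponds to $a=Q$, so it is relatively interior.

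The orthogonal projection onto $\mathfrak A$ preserves semidefiniteness, since it is an average of unitary conjugations. Applying it to $a$ defines a linear map onto $L$ that fixes $L$ and sends semidefinite pairs to semidefinite pairs. This map moves $(X,Y)$ by $O(\dist((X,Y),L))$, so \eqref{gap} gives the distance bound. Finally, on $L$ we have $Y\bar Y^{-1}E_\lambda=E_\lambda X\bar X^{-1}$ by \eqref{E}. Summing over $\lambda$ gives the last claim.
\end{proof}

\subsection{Vertical points}
\begin{lem}\label{lem:vert}
\leavevmode
\begin{enumerate}
\item[(i)] On bounded subsets of $\K_\Pi$, $\dist^2(x,\mathcal V(P,Q))\lesssim\tr((I-P)X)+\tr(NY)$.
\item[(ii)] If $\bar x$ is vertical, then $\C^*_{\bar x}=\{(0,U,V)\mid U,V\succeq0,\ UP=VQ=0\}$, and QFV holds relative to $\bar x$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Write the right-hand side as $\delta^2$, with $\delta>0$. By homogeneity we may assume $\|Y\|+\delta\le1$. The pair $(X_P,Y_Q+\delta Q)$ is within $O(\delta)$ of $(X,Y)$. By \eqref{pinch} and \eqref{klein}, $D(X_Q\|Y_Q)\le t+\delta^2$. So it suffices to show
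\[
D(X_P\|Y_Q+\delta Q)\le D(X_Q\|Y_Q)+O(\delta).
\]
We have $\|X^{1/2}(Q-P)\|\le\delta$, so the singular values of $X^{1/2}Q$ and $X^{1/2}P$ differ by at most $\delta$. Since $\sigma^2\log\sigma^2$ is Lipschitz on bounded intervals, the two entropy terms differ by $O(\delta)$.

For the cross terms, let $g\in Q$ be a unit eigenvector of $Y_Q$ with eigenvalue $\upsilon$. Put $\alpha=\|X^{1/2}g\|$ and $h=-\log(\upsilon+\delta)\ge0$. Note that $\alpha=0$ if $\upsilon=0$. We have $g^*X_Pg\le(\alpha+\delta)^2$ and
\[
\alpha^2h\le-\alpha^2\log\upsilon-\frac{\alpha^2\delta}{\upsilon+\delta},\qquad
2\alpha\delta h\le\frac{\alpha^2\delta}{\upsilon+\delta}+\delta(\upsilon+\delta)h^2.
\]
Since $(\upsilon+\delta)h^2\le1$ and $\delta h\le1$, it follows that $(\alpha+\delta)^2h\le-\alpha^2\log\upsilon+2\delta$. Summing over an eigenbasis proves (i).

(ii) The formula for the face is immediate, as $\ip s{\bar x}=0$ forces $u=0$. Let $s\in\K_\Pi^*$ be bounded, with $\eps=\ip s{\bar x}>0$ small. Since $\bar x\in\ri\mathcal V(P,Q)$, the quantities $u$, $U_P$ and $V_Q$ are $O(\eps)$. As $V\succeq0$, it is within $O(\sqrt\eps)$ of $V_N$.

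For a unit vector $f\in\Pi$ we have $D(ff^*\|Q+\eps I)\le\|Nf\|^2\Lambda(\eps)$. Pairing $s$ with the corresponding point of $\K_\Pi$ shows that, for some constant $\kappa$,
\[
U+\kappa\eps\Pi+\kappa\eps\Lambda(\eps)\Pi N\Pi\succeq0.
\]
This matrix is within $O(\sqrt\eps)$ of $U$. Its compression to $P$ is $O(\eps)$, so it is also within $O(\sqrt\eps)$ of its compression to $\Pi-P$. This proves QFV.
\end{proof}

\subsection{Split points and the logarithm}
Let $\bar x$ be split, so that $\Pi'=\Pi-P\le N$. Let $\K'$ be the QRE cone on the space $N$ with projection $\Pi'$. (If $N=0$, then $\K'=\mathbb R_+$.) Define
\[
\mathcal D=\{(u,\,u\bar U+U',\,u\bar V+V')\mid s'=(u,U',V')\in(\K')^*\}.
\]
Its orthogonal complement $\T$ is given by $t=\ell(X_P,Y_Q)$ and $X_N=Y_N=0$. Thus $\T$ consists of the vectors
\begin{equation}\label{T}
\big(\ell(H_1,H_2),\ H_1+B\bar X+\bar XB^*,\ H_2+C\bar Y+\bar YC^*\big)
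\end{equation}
with $H_1\in\Herm(P)$, $H_2\in\Herm(Q)$, $B=\Pi'BP$ and $C=NCQ$. The matrices $B$ and $C$ tilt the two ranges. Their mismatch $B-CP$ is the value of the linear map
\[
m(x)=NX\bar X^{-1}-NY\bar Y^{-1}P.
\]
Put $\T_0=\T\cap\ker m$. Then $\mathcal G\subset\T_0$, and $\T_0\ne\T$ exactly when $\bar x$ is singular.

\begin{prop}\label{prop:split}
Let $\bar x$ be split and $\bar s\in\ri\mathcal D$. Then $\C_{\bar s}=\mathcal G$ and $\C^*_{\bar x}=\mathcal D$. For bounded $x\in\K_\Pi$ and $s\in\K^*_\Pi$,
\begin{align}
\dist^2(x,\C_{\bar s})&\lesssim\ip{\bar s}x,&\dist^2(x,\T_0)&\lesssim\psi_-(\ip{\bar s}x),\label{primal}\\
\dist^2(s,\C^*_{\bar x})&\lesssim\psi_+(\ip{\bar x}s),&\|\proj_{\T_0}s\|^2&\lesssim\ip{\bar x}s.\label{dual}
\end{align}
If $\bar x$ is singular, the first bound in \eqref{dual} is sharp.
\end{prop}

Both logarithms come from one expansion.

\begin{lem}[Cost of a tilt]\label{lem:tilt}
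Let $(X_1,Y_1)\in\Herm(P)\times\Herm(Q)$ be close to $(\bar X,\bar Y)$. Let $B,C$ be as in \eqref{T}, with norms at most a small $\delta>0$. Put $\Omega=\exp(C-C^*)$ and
\[
\hat X=(P+B)X_1(P+B)^*,\qquad\hat Y=\Omega(Y_1+\delta^2I)\Omega^*.
\]
Then, uniformly in these data,
\[
D(\hat X\|\hat Y)=D(X_1\|Y_1)+\|(B-CP)X_1^{1/2}\|^2\log\delta^{-2}+O(\delta^2).
\]
\end{lem}
\begin{proof}
The nonzero eigenvalues of $\hat X$ are those of $X_1^{1/2}(P+B^*B)X_1^{1/2}$. Hence $\tr\hat X\log\hat X=\tr X_1\log X_1+O(\delta^2)$. Next, $\Omega^*(\log\hat Y)\Omega$ is block diagonal. Its block on $Q$ is $\log Y_1+O(\delta^2)$, and its block on $N$ is $(\log\delta^2)N$. Finally,
\[
Q\Omega^*(P+B)=P+O(\delta^2),\qquad N\Omega^*(P+B)=B-CP+O(\delta^2).
\]
Substitute these into $\tr\hat X\log\hat Y$ and use $\delta^3\log\delta^{-2}=O(\delta^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
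\leavevmode

\emph{Step 1: primal QFV.} For $x\in\K_\Pi$ we have $X_Q=X_P$, because $Q\Pi=P$. By \eqref{pinch}, the point $x'=(t-D(X_P\|Y_Q),X_N,Y_N)$ lies in $\K'$. For $s\in\mathcal D$,
\[
\ip sx=u\,[D(X_P\|Y_Q)-\ell(X_P,Y_Q)]+\ip{s'}{x'}.
\]
Both terms are nonnegative and vanish on $\mathcal G$. Hence $\mathcal D\subset\C^*_{\bar x}$ and $\mathcal G\subset\C_{\bar s}$.

For $s=\bar s$, the vector $s'$ is interior to $(\K')^*$, and in particular $u>0$. With $\eps=\ip{\bar s}x$ we obtain
\begin{equation}\label{small}
\|x'\|\lesssim\eps,\qquad D(X_P\|Y_Q)-\ell(X_P,Y_Q)\lesssim\eps.
\end{equation}
By semidefiniteness, the off-diagonal blocks of $X$ and $Y$ are $O(\sqrt\eps)$. So $x$ is within $O(\sqrt\eps)$ of $(D(X_P\|Y_Q),X_P,Y_Q)$. By Lemma~\ref{lem:graph}, this point is within $O(\sqrt\eps)$ of $\mathcal G$. This proves $\C_{\bar s}=\mathcal G$ and the first bound in \eqref{primal}.

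\emph{Step 2: the mismatch gains a logarithm.} Replacing $x$ by $\bar x+\theta x$ for a small fixed $\theta>0$ multiplies both $\eps$ and $\dist(x,\T_0)$ by $\theta$. So we may assume that $x$ is close to $\bar x$ and $\eps>0$. Put $B=NXX_P^{-1}$ and $C=NYY_Q^{-1}$. Both are $O(\sqrt\eps)$.

Apply Lemma~\ref{lem:tilt} with $(X_1,Y_1)=(X_P,Y_Q)$ and $\delta=\kappa\sqrt\eps$. Since $Y=\Omega Y_Q\Omega^*+O(\eps)$, a large constant $\kappa$ ensures $Y\preceq\hat Y$. Also $X=\hat X+\Sigma$, where the Schur complement $\Sigma$ satisfies $0\preceq\Sigma\preceq X_N$. Since $\Omega^*\Sigma\Omega=\Sigma+O(\eps^{3/2})$, inequality \eqref{klein} gives
\[
D(\Sigma\|\hat Y)=D(\Sigma\|\delta^2N)+O(\eps^{3/2}\Lambda(\eps))\ge-O(\eps).
\]
Now \eqref{super} and Lemma~\ref{lem:tilt} yield
\[
t-D(X_P\|Y_Q)\ge\|(B-CP)X_P^{1/2}\|^2\log\delta^{-2}-O(\eps).
\]
The left-hand side is $O(\eps)$ by \eqref{small}. Thus $\|B-CP\|^2\lesssim\psi_-(\eps)$.

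By Step 1 and the last claim of Lemma~\ref{lem:graph}, $Y_Q\bar Y^{-1}P=X_P\bar X^{-1}+O(\sqrt\eps)$. Therefore
\[
m(x)=BX_P\bar X^{-1}-CY_Q\bar Y^{-1}P=(B-CP)X_P\bar X^{-1}+O(\eps).
\]
By \eqref{small}, the other equations defining $\T_0$ hold up to $O(\eps)$. This proves the second bound in \eqref{primal}.

\emph{Step 3: the dual bounds.} Let $d\in\T$ be a unit vector and let $\theta>0$ be small. Write $-\theta d$ in the form \eqref{T}. Apply Lemma~\ref{lem:tilt} with $X_1=\bar X+H_1$, $Y_1=\bar Y+H_2$ and $\delta$ a constant multiple of $\theta$. It shows that $\dist(\bar x-\theta d,\K_\Pi)\lesssim\theta^2\Lambda(\theta)$. The factor $\Lambda(\theta)$ is absent if $d\in\T_0$. For bounded $s\in\K_\Pi^*$ and $\eps=\ip{\bar x}s$, we get
\[
\theta\ip sd\le\eps+O(\theta^2\Lambda(\theta))\quad(d\in\T),\qquad\theta\ip sd\le\eps+O(\theta^2)\quad(d\in\T_0).
\]
Take $\theta^2=\psi_-(\eps)$ and $\theta^2=\eps$ respectively, or let $\theta\to0$ if $\eps=0$. This gives $\|\proj_\T s\|^2\lesssim\psi_+(\eps)$ and $\|\proj_{\T_0}s\|^2\lesssim\eps$.

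The linear map $s\mapsto(u,u\bar U+U_N,u\bar V+V_N)$ fixes $\T^\perp$. It sends $\K_\Pi^*$ into $\mathcal D$, because $\K'\subset\K_\Pi$. Hence $\dist(s,\mathcal D)\lesssim\|\proj_\T s\|$. This proves $\C^*_{\bar x}=\mathcal D$ and \eqref{dual}.

\emph{Step 4: sharpness.} Let $\bar x$ be singular. Choose a unit vector $d\in\T\cap\T_0^\perp$ and an interior point $s^\circ$ of $\K_\Pi^*$. Consider the compact base $\{x\in\K_\Pi\mid\ip{s^\circ}x=1\}$. With $\eps=\ip{\bar s}x$, Step 2 gives on this base
\[
\ip{\bar s+\theta d}x\ge\eps-\kappa\theta\sqrt{\eps/\Lambda(\eps)}.
\]
The right-hand side is negative only if $\eps\le\kappa^2\theta^2$, and then $\Lambda(\eps)\gtrsim\Lambda(\theta)$. So it is always at least $-\kappa'\theta^2/\Lambda(\theta)$. Consequently
\[
s_\theta=\bar s+\theta d+\kappa'\theta^2\Lambda(\theta)^{-1}s^\circ\in\K_\Pi^*.
\]
For small $\theta$ we have $\dist(s_\theta,\mathcal D)\ge\theta/2$. Since $\bar x\in\T_0$, the inner product $\ip{\bar x}{s_\theta}$ is a positive constant times $\theta^2/\Lambda(\theta)$. Thus $\dist^2(s_\theta,\mathcal D)\gtrsim\psi_+(\ip{\bar x}{s_\theta})$.
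\end{proof}

\subsection{Exposing vectors without strict complementarity}
\begin{lem}\label{lem:bad}
Consider either a steep point $\bar x\in\K_\Pi$, or a vector $\bar s=(0,U,V)\in\K_\Pi^*$ with $\ker U\not\subset\ker V$. The face it exposes satisfies $\dist^2\lesssim1/\Lambda(\eps)$ on bounded sets. Along some bounded family with $\eps\to0$, we have $\dist\gtrsim1/\Lambda(\eps)$. For steep $\bar x$, every vector in $\C^*_{\bar x}$ has $u=0$.
\end{lem}
\begin{proof}
\emph{Steep points.} Choose a unit vector $f\in\Pi-P$ with $Qf\ne0$. Then
\[
D(\bar X+\mu ff^*\|\bar Y+\mu N)=\bar t-\|Qf\|^2\mu\log(1/\mu)+O(\mu).
\]
Pair the corresponding point with a bounded $s\in\K_\Pi^*$. Take $\mu=\eps=\ip{\bar x}s$, or let $\mu\to0$ if $\eps=0$. This gives $u\lesssim1/\Lambda(\eps)$. Hence the vertical point $\bar x+(1,0,0)$ exposes the same face, and Lemma~\ref{lem:vert}(ii) gives $\dist^2\lesssim\eps+u\lesssim1/\Lambda(\eps)$.

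For the lower bound, let $X_\mu=\bar X+\mu\Pi$, $Y_\mu=\bar Y+\mu I$ and $s_\mu=(1,-\nabla D(X_\mu\|Y_\mu))$. By convexity and homogeneity, $s_\mu\in\K_\Pi^*$. The gradient in $X$ is $O(\Lambda(\mu))$. The gradient in $Y$ is bounded, because $X_\mu\preceq\kappa Y_\mu$ and the derivative of $\log$ at $Y_\mu$ is a positive map sending $Y_\mu$ to $I$. By Euler's identity,
\[
\ip{s_\mu}{\bar x}=\bar t-D(X_\mu\|Y_\mu)+\mu\ip{\nabla D(X_\mu\|Y_\mu)}{(\Pi,I)}=O(\mu\Lambda(\mu)).
\]
Thus $s_\mu/\Lambda(\mu)$ is bounded, has $\eps=O(\mu)$, and has $u=1/\Lambda(\mu)$.

\emph{The vectors $\bar s$.} Put $Q=\ker V$ and $P=\ker U\cap\ker V$, so that $\C_{\bar s}=\mathcal V(P,Q)$. For bounded $x\in\K_\Pi$ with $\eps=\ip{\bar s}x$, we have $\tr Y_N\lesssim\eps$. By \eqref{pinch} and \eqref{klein}, $\tr X_N\log(\tr X_N/\tr Y_N)$ is bounded above. Hence $\tr X_N\lesssim1/\Lambda(\eps)$. The kernel of $U+\Pi N\Pi$ in $\Pi$ is $P$, so
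\[
\tr((I-P)X)\lesssim\ip UX+\tr X_N\lesssim1/\Lambda(\eps).
\]
Now apply Lemma~\ref{lem:vert}(i). For the lower bound, take a unit vector $f\in\ker U$ orthogonal to $P$. Let $X=ff^*/\Lambda(\mu)$ and $Y=Q+\mu N$. Then $D(X\|Y)$ is bounded, $\eps=O(\mu)$, and the distance is at least $1/\Lambda(\mu)$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:faces} and \ref{thm:qfv}}\label{sec:assemble}
\begin{proof}[Proof of Theorem~\ref{thm:faces}]
Every point of $\K_\Pi$ is relatively interior to some $\mathcal V(P,Q)$ or $\mathcal G$. A finite-dimensional $*$-algebra of matrices is isomorphic to a direct sum of full matrix algebras. This proves (a).

We next prove (c). Vertical and split points lie in strictly complementary pairs by Lemma~\ref{lem:vert}(ii) and Proposition~\ref{prop:split}. If $\bar x$ is steep and $\bar s\in\C^*_{\bar x}$, then $\C_{\bar s}$ contains $\bar x+(1,0,0)$ but no point $\bar x-(\theta,0,0)$ with $\theta>0$. So $\bar x\notin\ri\C_{\bar s}$.

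A vector $\bar s=(0,U,V)$ exposes $\mathcal V(\ker U\cap\ker V,\ker V)$. By Lemma~\ref{lem:vert}(ii), it is relatively interior to the complementary face exactly when $\ker U\subset\ker V$.

Now let $u>0$ and take $\bar x\in\ri\C_{\bar s}$. This point is neither vertical nor steep, so it is split. Hence $\C_{\bar s}=\mathcal G$ and $\bar s\in\mathcal D$. If $s'$ were on the boundary of $(\K')^*$, some nonzero point of $\K'$ would lie in $\C_{\bar s}$. But $\K'\cap\mathcal G=\{0\}$. Thus $\bar s\in\ri\mathcal D$, which proves (c).

For (b), take a relative interior point of the face. If it has $u>0$, we have just shown that the face is some $\mathcal D\cong(\K')^*$. Otherwise it is a face of $\{(0,U,V)\mid U,V\succeq0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qfv}]
In a strictly complementary pair, $\bar x$ is vertical or split. In the vertical case $\ker U=P$ and $\ker V=Q$, so Lemma~\ref{lem:vert} gives QFV on both sides. The split case is Proposition~\ref{prop:split}. If $\bar x$ is not singular, then $\T_0=\T$, and Step 3 of its proof gives dual QFV. By Theorem~\ref{thm:faces}(c), Lemma~\ref{lem:bad} covers all other exposing vectors.
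\end{proof}

\section{Exact local convergence rate and acceleration}\label{sec:alg}
Write $z=(x,y)$. The solution set $\Zs=\mathcal X_\star\times\mathcal Y_\star$ is the zero set of
\[
\mathcal F(z)=\big(c+A^\top y+N_\K(x),\ b-Ax\big),
\]
where $N_\K$ is the normal cone. We use the unified form of \cite{ly,dly}:
\begin{equation}\label{osm}
M(z^k-z^{k+1})\in\mathcal F(z^{k+1}),\qquad M=\begin{bmatrix}\eta^{-1}I&-A^\top\\-A&R\end{bmatrix}\succeq0,\quad R\succ0.\tag{OSM}
\end{equation}
PDHG has $R=\eta^{-1}I$ with $\eta\|A\|<1$. ADMM with penalty $\eta>0$ has $R=\eta AA^\top$, with $A$ surjective.

\begin{ass}\label{ass}
The cone $\K$ is a product of finitely many QRE cones and a closed convex cone $\K_0$. The solution $\bar z=(\bar x,\bar y)$, with slack $\bar s$, is strictly complementary. The two complementary faces in the block $\K_0$ satisfy QFV relative to their exposing vectors.
\end{ass}
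The last requirement is automatic if $\K_0$ is symmetric. Let $\T=(\C^*_{\bar x})^\perp$. Let $\T_0$ be the subspace of $\T$ on which the mismatch $m$ vanishes in every QRE block where $\bar x$ is singular.

\begin{thm}[Dichotomy]\label{thm:main}
Under Assumption~\ref{ass}, there are $r_0,\kappa,\nu>0$ such that the following hold for \eqref{osm} whenever $r\le r_0$ and $z^0\in B_r(\bar z)$.
\begin{enumerate}
\item[(i)] In all cases, $\dist(z^k,\Zs)\le\kappa e^{-\nu\sqrt k}$.
\item[(ii)] If $A\T_0=A\T$, then $\dist(z^k,\Zs)\le\kappa e^{-\nu k}$.
\item[(iii)] If $A\T_0\ne A\T$, there is $\kappa_r$ such that $\dist(z^k,\Zs)\ge e^{-\kappa_r\sqrt k}$ for all large $k$, unless $z^0$ lies in a subset of $B_r(\bar z)$ of relative volume at most $\kappa/\sqrt{\log(1/r)}$.
\end{enumerate}
\end{thm}
The test compares the ranks of $A$ on two explicit subspaces. It involves neither the method nor its stepsize.

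\subsection{Proof of Theorem \ref{thm:main}}
First, \eqref{primal} and \eqref{dual} hold for the whole product $\K$. Singular blocks are covered by Proposition~\ref{prop:split}. In every other block $\T_0=\T$, and QFV gives three of the four bounds. For the fourth, $\bar s\pm d\in\K^*$ for all small $d\in\T^\perp$. Hence $\dist(x,\T)\lesssim\ip{\bar s}x$, which is stronger than needed. The bounds add over blocks because $\psi_\pm$ are increasing.

We now isolate the slow coordinates. Let $\mathcal S$ be the $R$-orthogonal complement of $(A\T)^\perp$ in $(A\T_0)^\perp$, and put
\[
\phi(z)=\proj_{\mathcal S}\big(R(y-\bar y)-A(x-\bar x)\big).
\]
The affine map $\phi$ is identically zero exactly when $A\T_0=A\T$. Each $w\in\mathcal F(z)$ has the form $(w_x,w_y)=(c+A^\top y-s,\,b-Ax)$, with $x\in\K$, $s\in\K^*$ and $\ip xs=0$. For any solution $z_\star$ with slack $s_\star$,
\begin{equation}\label{compl}
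\ip w{z-z_\star}=\ip{s_\star}x+\ip{x_\star}s\ge0.
\end{equation}
If $z_\star$ is near $\bar z$, then $2x_\star-\bar x\in\K$ and $2s_\star-\bar s\in\K^*$. In that case \eqref{compl} is at least $\frac12(\ip{\bar s}x+\ip{\bar x}s)$.

\begin{lem}[Growth]\label{lem:growth}
The map $\phi$ vanishes on $\Zs$. For $z$ near $\bar z$ and $w\in\mathcal F(z)$ with $\|w\|\le1$,
\begin{align*}
\dist^2(x,\mathcal X_\star)&\lesssim\ip{\bar s}x+\|w_y\|^2,\\
\dist^2(y,\mathcal Y_\star)&\lesssim\psi_+(\ip{\bar x}s)+\|w_x\|^2,\\
\dist^2(y,\mathcal Y_\star)&\lesssim\ip{\bar x}s+\|w\|^2+\|\phi(z)\|^2.
\end{align*}
\end{lem}
\begin{proof}
We have $\mathcal X_\star=\{x\in\C_{\bar s}\mid Ax=b\}$ and $\mathcal Y_\star=\{y\mid c+A^\top y\in\C^*_{\bar x}\}$. These sets lie in the affine spaces $\bar x+(\operatorname{span}\C_{\bar s}\cap\ker A)$ and $\bar y+(A\T)^\perp$. So $\phi=0$ on $\Zs$. By strict complementarity, the sets agree with these affine spaces near $\bar z$. The first bound now follows from \eqref{primal}.

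With $v=y-\bar y$, we have $\dist(y,\mathcal Y_\star)\lesssim\|\proj_\T A^\top v\|$. Also $A^\top v=s-\bar s+w_x$ and $\bar s\perp\T$. So \eqref{dual} gives the second bound. The third follows from \eqref{dual} and
\[
\|\proj_\T A^\top v\|\lesssim\|\proj_{\T_0}A^\top v\|+\|\proj_{\mathcal S}Rv\|.
\]
This inequality holds because its right-hand side is a seminorm that vanishes only on $(A\T)^\perp$.
\end{proof}

For use in Section~\ref{sec:acc}, we allow a weight $\omega\in(0,1]$ and replace $(\eta,R)$ by $(\omega\eta,\omega R)$. The matrix becomes $M_\omega=JMJ$ with $J=\operatorname{diag}(\omega^{-1/2}I,\omega^{1/2}I)$. Put
\[
\delta_k=\min_{z_\star\in\Zs}\|z^k-z_\star\|_{M_\omega}^2,\qquad\gamma_k=\delta_k-\delta_{k+1},\qquad w^k=M_\omega(z^k-z^{k+1}).
\]
Let $s^{k+1}$ be the slack associated with $w^k\in\mathcal F(z^{k+1})$.

\begin{lem}[Descent]\label{lem:desc}
Let $r$ be small, and let $z^0$ be within $\omega r$ of a solution $\hat z\in B_r(\bar z)$. With constants independent of $\omega$, we have $\|z^k-\bar z\|+\|w^k\|\lesssim r$ and $\omega\dist^2(z^{k+1},\Zs)\lesssim\delta_k$. Moreover,
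\begin{align}
\gamma_k&\gtrsim\ip{\bar s}{x^{k+1}}+\ip{\bar x}{s^{k+1}}+\omega\|w^k_x\|^2+\omega^{-1}\|w^k_y\|^2,\label{desc}\\
\delta_{k+1}&\lesssim\omega^{-1}\gamma_k+\omega\psi_+(\gamma_k).\label{rec}
\end{align}
\end{lem}
\begin{proof}
With $(h_x,h_y)=M_\omega z$, one step from $z$ is
\[
x^+=\proj_\K(\omega\eta(h_x-c)),\qquad y^+=(\omega R)^{-1}(h_y+2Ax^+-b).
\]
Solutions are fixed points, so
\begin{equation}\label{lip}
\|J(z^+-z_\star)\|\lesssim\|J^{-1}M_\omega(z-z_\star)\|\lesssim\|z-z_\star\|_{M_\omega}.
\end{equation}
Taking $z\in\Zs$ in \eqref{lip} shows that the minimum defining $\delta_k$ is attained. Taking $z=z^k$ gives $\omega\dist^2(z^{k+1},\Zs)\lesssim\delta_k$. Next,
\begin{equation}\label{fejer}
\|z^k-z_\star\|^2_{M_\omega}-\|z^{k+1}-z_\star\|^2_{M_\omega}=\|z^k-z^{k+1}\|^2_{M_\omega}+2\ip{w^k}{z^{k+1}-z_\star}.
\end{equation}
The first term on the right is $\gtrsim\|J^{-1}w^k\|^2$, and the second is nonnegative by \eqref{compl}. Thus $\|z^k-\hat z\|_{M_\omega}\lesssim\omega^{1/2}r$ and $\|w^k\|\lesssim r$ for all $k$. By \eqref{lip}, the iterates and the minimizers defining $\delta_k$ stay within $O(r)$ of $\hat z$.

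Using such a minimizer in \eqref{fejer}, together with the remark after \eqref{compl}, gives \eqref{desc}. Finally,
\[
\delta_{k+1}\lesssim\omega^{-1}\dist^2(x^{k+1},\mathcal X_\star)+\omega\dist^2(y^{k+1},\mathcal Y_\star),
\]
so Lemma~\ref{lem:growth} and \eqref{desc} give \eqref{rec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\omega=1$, and put $a_k=\log(1/\delta_k)$ and $\phi_k=\phi(z^k)$. For small $r$ we have $a_k\ge a_0\ge\log(1/r)\ge1$. In (i) and (ii) we may assume that every $\delta_k$ is positive.

(i) By \eqref{rec}, $\delta_{k+1}\lesssim\psi_+(\gamma_k)$. For $0<\theta\le1$,
\[
\psi_+(\theta\delta_{k+1}/a_{k+1})\lesssim\theta(1+\log(1/\theta))\,\delta_{k+1}.
\]
Hence $\gamma_k\ge\theta\delta_{k+1}/a_{k+1}$ for a small fixed $\theta$. Then
\[
a_{k+1}-a_k=\log(1+\gamma_k/\delta_{k+1})\ge\theta/(2a_{k+1}).
\]
So $a_{k+1}^2-a_k^2\ge\theta/2$, and $a_k\ge\sqrt{\theta k/2}$.

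(ii) The first and third bounds of Lemma~\ref{lem:growth}, with \eqref{desc}, give $\delta_{k+1}\lesssim\gamma_k+\|\phi_{k+1}\|^2$. Equivalently, for some $q<1$,
\begin{equation}\label{fast}
\delta_{k+1}\le q\,(\delta_k+\|\phi_{k+1}\|^2).
\end{equation}
If $A\T_0=A\T$, then $\phi=0$ and the rate is linear.

(iii) The vector $\phi(z)$ is a projection of the second block of $M(z-z_\star)$, for any $z_\star\in\Zs$. Hence $\|\phi_k\|^2\lesssim\delta_k$ and
\[
\phi_{k+1}-\phi_k=\proj_{\mathcal S}A(x^{k+1}-\bar x).
\]
The map $\proj_{\mathcal S}A$ vanishes on $\T_0$, which contains $\bar x$. So \eqref{primal}, \eqref{desc} and $\Lambda(\gamma_k)\ge a_k$ give
\begin{equation}\label{slow}
\|\phi_{k+1}-\phi_k\|^2\le\kappa_1\gamma_k/a_k.
\end{equation}

\emph{An invariant region.} Fix $\theta\in(0,1)$ with $q'=q/(1-\theta)^2<1$. Put $\beta=\theta^2\log(1/r)/\kappa_1$, and take $r$ so small that $\beta\ge1/(1-q')$. Suppose that $\delta_k\le\beta\|\phi_k\|^2$. Then \eqref{slow} gives $\|\phi_{k+1}-\phi_k\|\le\theta\|\phi_k\|$, and \eqref{fast} gives
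\[
\delta_{k+1}\le(q'\beta+q)\|\phi_{k+1}\|^2\le\beta\|\phi_{k+1}\|^2.
\]
So the condition persists. It holds at $k=0$ whenever $\|\phi_0\|^2\ge\|M\|r^2/\beta$. Since $\phi$ is nonzero and affine, the other initial points lie in a slab of relative volume $O(\beta^{-1/2})$.

\emph{Slow decay in the region.} From now on constants may depend on $r$. Each $\phi_k$ is nonzero. Put $b_k=\log\|\phi_k\|^{-2}$. Then $|a_k-b_k|=O(1)$, and both sequences have bounded increments. By \eqref{slow} and $\gamma_i/\delta_i\le a_{i+1}-a_i$,
\[
b_{i+1}-b_i\lesssim\frac{\|\phi_{i+1}-\phi_i\|}{\|\phi_i\|}\lesssim\Big(\frac{a_{i+1}-a_i}{a_i}\Big)^{1/2}.
\]
For large $k$, let $j$ be the first index with $a_j\ge a_k/2$. Since $a_k\to\infty$, we have $a_j\le a_k/2+O(1)$. By Cauchy--Schwarz,
\[
\frac{a_k}2-O(1)\le b_k-b_j\lesssim\Big((k-j)\,\frac{a_k-a_j}{a_j}\Big)^{1/2}\le\sqrt k.
\]
Thus $a_k\lesssim\sqrt k$. Since $\dist^2(z^k,\Zs)\ge\delta_k/\|M\|$, this proves (iii).
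\end{proof}

\begin{cor}[KKT error bound]\label{cor}
Under Assumption~\ref{ass}, $\dist(z,\Zs)\lesssim\psi_+(\|w\|)$ for $z$ near $\bar z$ and $w\in\mathcal F(z)$. The mapping $\mathcal F$ is metrically subregular at $\bar z$ if and only if $A\T_0=A\T$.
\end{cor}
\begin{proof}
Let $d=\dist(z,\Zs)$. We may assume $\|w\|\le d\le1$. By \eqref{compl} and Lemma~\ref{lem:growth},
\[
d^2\lesssim\psi_+(d\|w\|)\lesssim d\|w\|\Lambda(\|w\|).
\]
If $\phi=0$, the same lemma gives $d^2\lesssim d\|w\|$, which is subregularity. Conversely, subregularity makes PDHG converge linearly from all nearby points \cite[Section 5]{dly}. Theorem~\ref{thm:main}(iii) excludes this when $A\T_0\ne A\T$.
\end{proof}

\subsection{Both cases occur}
\paragraph{A slow program with Slater points and unique solutions} For $2\times2$ matrices and $\Pi=I$, consider
\[
\min\ t+Y_{22}\quad\text{s.t.}\quad X_{11}=Y_{11}=1,\quad X_{12}=Y_{12}=0,\quad(t,X,Y)\in\K_I.
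\]
By \eqref{klein}, $(1,0,I)$ is interior to $\K_I^*$ in every dimension. It is a dual Slater point, and $(1,I,I)$ is a primal one. Let $\bar X=\bar Y=\operatorname{diag}(1,0)$ and $\bar t=0$. This point is singular. By Proposition~\ref{prop:split}, it forms a strictly complementary pair with the feasible slack $(1,\operatorname{diag}(-1,0),I)$.

The map $A$ is a bijection from $\T$ onto $\mathbb R^6$, so the primal and dual solutions are unique. But $\T_0$ is cut out by $X_{12}=Y_{12}$ and has dimension four. So Theorem~\ref{thm:main}(iii) applies.

\paragraph{Relative entropy of entanglement} Let $\xi=\sum_{i=1}^n\sqrt{p_i}\,|ii\rangle$ be a unit vector, with $n\ge2$ and distinct $p_i>0$. Let $\Pi=\xi\xi^*$, and let $\Gamma$ denote the partial transpose. Consider
\[
\min\ t\quad\text{s.t.}\quad(t,X,Y)\in\K_\Pi,\quad Z\succeq0,\quad X=\Pi,\quad\tr Y=1,\quad Z=Y^\Gamma.
\]
The well-known solution $\bar Y=\bar Z=\sum_ip_i|ii\rangle\langle ii|$ (cf.\ \cite{vp}) is singular, so dual QFV fails. Nevertheless the rate is linear.

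The slacks are $((1,U,V),S)$ with $V=\lambda I-S^\Gamma$. Here $\bar V=\sum_{i,j}g_{ij}|ii\rangle\langle jj|$, where $g_{ij}$ is the ratio of the geometric to the logarithmic mean of $p_i,p_j$. Choose $\zeta$ with $\max_{i\ne j}g_{ij}<\zeta<1$. Take $U=\bar U$, $\lambda=1$ and $S=\zeta N-\sum_{i\ne j}g_{ij}|ij\rangle\langle ji|$. Then $S$ is positive definite on $N$, and $V=\bar V+(1-\zeta)N$. So strict complementarity holds.

Now let $((0,U,V),S)\in\operatorname{range}A^\top$ be orthogonal to $\T_0$. Then $S=S_N$, and $NV\bar Y=v\xi^*$ for some $v\in N$. For $i\ne j$,
\[
\langle ij|V|ii\rangle=-\langle ii|S|ij\rangle=0,
\]
so $v=0$. The vector is therefore orthogonal to $\T$, which proves $A\T_0=A\T$.

\subsection{Extension: acceleration by rebalancing the stepsizes}\label{sec:acc}
Only the dual side loses a logarithm, so the weight $\omega$ can spread the loss over both sides. For ADMM this changes the penalty. For PDHG it changes the ratio of the two stepsizes.

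\begin{thm}\label{thm:acc}
Under Assumption~\ref{ass}, let $z^0$ be near $\bar z$, let $\epsilon$ be small, and put $\omega=(\log(1/\epsilon))^{-1/2}$. Running $O((\log\log(1/\epsilon))^2)$ steps with weight $1$ and then $O(\log^{3/2}(1/\epsilon))$ steps with weight $\omega$ gives $\dist(z^k,\Zs)\le\epsilon$.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:main}(i), the first phase ends at a point that satisfies the hypothesis of Lemma~\ref{lem:desc} for the weight $\omega$. Since $\Lambda(\epsilon^4)\lesssim\omega^{-2}$, inequality \eqref{rec} gives $\delta_{k+1}\lesssim\omega^{-1}\max\{\gamma_k,\epsilon^4\}$. As long as $\delta_{k+1}\ge\epsilon^3$, this forces $\gamma_k\gtrsim\omega\delta_{k+1}$. So $\delta_k\le\epsilon^3$ after $O(\omega^{-1}\log(1/\epsilon))$ steps. Then $\dist^2(z^{k+1},\Zs)\lesssim\epsilon^3/\omega=o(\epsilon^2)$.
\end{proof}

\section{Generalization: error bounds without constraint qualifications}\label{sec:gen}
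Let $\K$ be a product of QRE cones, dual QRE cones, symmetric cones and a linear space. Let $\mathcal L$ be an affine space that meets $\K$. Facial reduction \cite{bw} gives faces $\K=F_0\supset\dots\supset F_d$ with $\mathcal L\cap\ri F_d\ne\emptyset$. Here $F_i=F_{i-1}\cap s_i^\perp$, and $s_i\in F_{i-1}^*$ vanishes on $\mathcal L$.

By Theorem~\ref{thm:faces}, each $F_{i-1}$ is linearly isomorphic to a product of the same kinds of cones. So Theorem~\ref{thm:qfv} applies at every step. Let $\chi_i$ be the modulus for the worst block of $s_i$. It is one of
\[
\sqrt\eps,\qquad\sqrt{\eps\Lambda(\eps)},\qquad1/\sqrt{\Lambda(\eps)}.
\]

\begin{thm}\label{thm:general}
On every bounded set,
\[
\dist(x,\K\cap\mathcal L)\lesssim\chi_d\circ\dots\circ\chi_1\big(\dist(x,\K)+\dist(x,\mathcal L)\big).
\]
In particular, if no step falls in the last two rows of Table~\ref{tab}, a H\"older bound with exponent $2^{-d}$ holds.
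\end{thm}
\begin{proof}
Let $\rho=\dist(x,\K)+\dist(x,\mathcal L)$ and $\rho_i=\rho+\dist(x,F_i)$. Since $s_i$ vanishes on $\mathcal L$, the point $p=\proj_{F_{i-1}}x$ satisfies $\ip{s_i}p\lesssim\rho_{i-1}$. Each modulus is increasing, dominates a multiple of $\eps$ on bounded intervals, and satisfies $\chi_i(2\eps)\lesssim\chi_i(\eps)$. Hence Theorem~\ref{thm:qfv}, applied to $p$, gives $\rho_i\lesssim\chi_i(\rho_{i-1})$. Finally, $\mathcal L\cap\ri F_d\ne\emptyset$ implies $\dist(x,F_d\cap\mathcal L)\lesssim\dist(x,F_d)+\dist(x,\mathcal L)$ on bounded sets \cite{bbl}. Since $F_d\cap\mathcal L=\K\cap\mathcal L$, the claim follows.
\end{proof}

The optimality conditions of \eqref{P} and \eqref{D} form an affine system in $(x,s,y)$ with $x\in\K$ and $s\in\K^*$. So Theorem~\ref{thm:general} also gives a KKT error bound for every program over QRE and symmetric cones that has a KKT point.

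\section{Conclusions}\label{sec:concl}
For the QRE cone, strict complementarity gives QFV on the primal side, and gives it up to one logarithm on the dual side. The logarithm measures the cost of tilting one range against another. It slows PDHG and ADMM exactly when $A\T_0\ne A\T$, and the rate is then $\exp(-\Theta(\sqrt k))$. We do not know whether some stepsize schedule restores a linear rate in that case. We have also not determined the best modulus in the last row of Table~\ref{tab}.

\end{document}
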